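# Rényi Divergence in General State Space Hidden Markov Models up to the Critical Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Rényi divergence $D^n_\alpha$ between the laws of $n$ observations from two hidden Markov models whose hidden state spaces need not be finite or compact. Let $\alpha^*$ be the supremum of the orders for which $D^n_\alpha/n$ is bounded. Under a local Doeblin condition and a recurrence condition on each model separately, we show that the divergence rate exists at every order $0<\alpha<\alpha^*$. It is given by the largest eigenvalue of an operator on pairs of filters, it is real analytic in $\alpha$, and $D_\alpha^n$ is affine in $n$ up to an exponentially small error. When $\alpha^*>1$, this includes the Kullback–Leibler divergence. The results cover Markov switching models, regime switching state space models and contracting recurrent neural networks. An example shows that geometric ergodicity cannot replace the recurrence condition.

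## 1. Introduction

A hidden Markov model (HMM) describes an observed sequence through a Markov chain that is not observed. A basic example is the Markov switching autoregression
$$Y_n=\mu_{S_n}+\psi Y_{n-1}+\varepsilon_n,\qquad|\psi|<1,\tag{1.1}$$
where the regime $S_n$ is a finite Markov chain. In a regime switching stochastic volatility model, (1.1) describes the log-variance and is itself hidden, so the hidden state space is not compact. In a recurrent neural network (RNN), the state is a deterministic function of the past observations.

Let $D^n_\alpha$ be the Rényi divergence of order $\alpha$ between the laws of $Y_1,\dots,Y_n$ under two such models, and put
$$\alpha^*=\sup\{\alpha>0:\ \sup_n D^n_\alpha/n<\infty\}.\tag{1.2}$$
No finite divergence rate exists for $\alpha>\alpha^*$. We ask what happens below $\alpha^*$.

For finite Markov chains, Rached, Alajaji and Campbell (2001) express the rate through a Perron eigenvalue. Our starting point is Theorem 3.1 of Fuh, Fuh, Liu and Wang (2021), which gives an eigenvalue formula for HMMs with a finite hidden chain. Their conditions include a weighted contraction condition, an open-domain condition on a regeneration transform, and a drift condition for the twisted kernel of the filter chain. They leave general hidden state spaces and the approximation of the eigenvalue as further problems.

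Fuh and Pang (2026) use an eigenvalue description for orders in $[0,1]$ in general HMMs, under boundedness, weighted contraction and smoothness conditions. See also Hu and Wu (2011) for large deviations in HMMs. For finite alphabets, Benoist et al. (2018) and Cuneo et al. (2019) obtain existence at all orders, and differentiability on $(0,1)$, from decoupling inequalities. Benoist et al. (2021) give finite HMMs whose log-likelihood ratio violates the central limit theorem, so analyticity requires some nondegeneracy. Han and Marcus (2012) and Tadić and Doucet (2018) study the different question of analyticity of entropy rates in the model parameters.

This paper has three main contributions.

1. We prove the eigenvalue formula for general hidden state spaces on the whole interval $(0,\alpha^*)$. Nothing is assumed about the filter chain or the twisted kernel. If the hidden chain has a positive continuous transition density and a strong drift, the emission densities are arbitrary.
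2. We prove that the rate $D_\alpha$ is analytic and that $D^n_\alpha=nD_\alpha+e_\alpha+O(\gamma^n)$ with $\gamma<1$. This gives a geometrically convergent approximation of the eigenvalue.
3. We examine ordinary geometric ergodicity. With finitely many regimes and $\alpha^*>1$, it suffices near $\alpha=1$. With countably many hidden states, the rate can fail to exist at every order $\alpha\ge1/2$.

The proof exchanges pieces of two independent samples to estimate a $2\times2$ Hankel determinant on the real line. Several ingredients come from earlier work:

- Duplicate variables go back to Ginibre (1970), and splitting to Nummelin (1978).
- Two copies of the hidden path and local Doeblin sets are used for filter stability by Kleptsyna and Veretennikov (2008) and Douc et al. (2009).
- Our recurrence condition is of the type used by Donsker and Varadhan (1976) and Kontoyiannis and Meyn (2005).
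- Lemma 2.4 uses the coupling of Bressaud, Fernández and Galves (1999).
- Detecting a dominant pole by Hankel determinants is Hadamard's idea. Carrying decay off the real axis by the two-constants theorem is classical; see Li et al. (2026) for a recent use.

Section 2 gives the conditions and the two-sample representation. Section 3 proves the main theorems. Section 4 contains examples, Section 5 concerns computation, and Section 6 concludes. Two routine proofs are in the Appendix.

## 2. Hidden Markov Models

### 2.1 Models and conditions

Observations lie in $\mathcal Y=\mathbb R^d$, which carries a $\sigma$-finite measure $\mathcal L$. A *word* is a finite string of observations, and integrals over words are taken with respect to powers of $\mathcal L$. The letter $K$ denotes constants that do not depend on $n$.

**Definition 2.1.** A general HMM consists of a standard Borel space $\mathcal X$, a law $\nu$ for $X_0$, and kernels $M_y(x,dx')$, measurable in $(x,y)$, such that
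$$P(Y_n\in dy,\,X_n\in dx'\mid X_{0:n-1},Y_{1:n-1})=M_y(X_{n-1},dx')\,\mathcal L(dy).$$

The density of $Y_{1:n}$ is $p(y_{1:n})=\nu M_{y_1}\cdots M_{y_n}1$. Autoregressions are included by putting lagged observations into $X_n$.

A second model $Q$ has densities $q$, and its other objects carry a tilde. Its state space may be different. We assume throughout that the two laws of $Y_{1:n}$ are not mutually singular for any $n$; otherwise $D^n_\alpha$ is eventually infinite at every order. Put
$$k_\alpha=p^\alpha q^{1-\alpha}1\{pq>0\},\qquad Z_n(\alpha)=\int_{\mathcal Y^n}k_\alpha .$$
Then $D^n_\alpha=(\alpha-1)^{-1}\log Z_n(\alpha)$, except that $D^n_\alpha=\infty$ if $\alpha>1$ and absolute continuity fails. We write $D_1^n$ for the Kullback–Leibler divergence. Recall that $D^n_\alpha$ is nondecreasing in both $n$ and $\alpha$.

**Condition A.** For some $m\ge1$, put $H_t=(Y_{t+1:t+m},X_{t+m})$. There are a $\sigma$-finite measure $\rho$, a measurable function $r>0$, and measurable sets $C_R\uparrow\mathcal X$ and $E_R\uparrow\mathcal Y^m\times\mathcal X$, $R=1,2,\dots$, with the following properties.

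A1. $P(H_0\in dh\mid X_0=x)=r(x,h)\rho(dh)$, and $\log r$ is bounded on each $C_R\times E_R$.

A2. Let $B_n^R=\#\{0\le t<n:(X_t,H_t)\notin C_R\times E_R\}$. For every $\delta>0$,
$$\lim_{R\to\infty}\limsup_{n\to\infty}\frac1n\log P(B^R_n\ge\delta n)=-\infty .$$

For networks with deterministic updates we use a different condition. Write $p(y|u)=p(uy)/p(u)$.

**Condition B.** The densities $p$ are positive and finite. There are $\theta\in(0,1)$, $s>0$ and a measurable $b\ge0$ such that $E\exp\{s\sum_{t\le n}b(Y_t)\}\le K^n$ and
$$|\log p(y|uv)-\log p(y|u'v)|\le\theta^{|v|}b(y)$$
for all $y\in\mathcal Y$ and all words $u,u',v$, possibly empty.

The next two statements are proved in the Appendix.

**Lemma 2.2.** *Assume Condition A.*

*(i) The data can be chosen so that $\rho$ is the law of $H_0$. We always make this choice in the proofs.*

*(ii) Given $s>0$, every sufficiently large $R$ satisfies $E\exp(sB_n^R)\le2^n$ for all $n\ge1$.*

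Condition A2 can be checked from a drift inequality for a finite function $V$:
$$V\ge1,\qquad\nu(V)<\infty,\qquad E(V(X_1)\mid X_0=x)\le\beta V(x)+K_\beta.\tag{2.1}$$

**Proposition 2.3.** *(i) If (2.1) holds with $\beta\in(0,1)$, then for each $\delta>0$ there are $R,K$ such that*
$$P(\#\{t<n:V(X_t)>R\}\ge\delta n)\le K\beta^{\delta n/3}.$$

*(ii) Suppose that $P(H_0\in dh\mid X_0=x)=r(x,h)\rho(dh)$ with $0<r<\infty$. Condition A holds if $\mathcal X$ is finite. It also holds if $\mathcal X$ is a closed subset of a Euclidean space, $r$ is continuous, and some $V$ with bounded sublevel sets satisfies (2.1) for every $\beta\in(0,1)$.*

### 2.2 A two-sample representation

Fix an integer $\ell\ge1$ that is at least the $m$ of each model satisfying Condition A, and fix $j\ge\ell$. For large $n$, write
$$n-1=j+(N-1)\ell+\ell',\qquad \ell\le\ell'<2\ell,$$
so that $N\sim n/\ell$. Consider a collection $\mathbf y$ of words $y_i^+,y_i^-$, $0\le i\le N$, called *blocks*, with lengths
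$$|y_0^+|=j+1,\quad|y_0^-|=j,\qquad|y_i^\pm|=\ell\ \ (0<i<N),\qquad|y_N^+|=\ell'+1,\quad|y_N^-|=\ell'.$$

For $\sigma\in\{\pm\}^{N+1}$ let $y^\sigma=y_0^{\sigma_0}\cdots y_N^{\sigma_N}$. If $\sigma_0=\sigma_N$, one of the words $y^\sigma,y^{-\sigma}$ has length $n+1$ and the other has length $n-1$. Otherwise both have length $n$.

For a function $f$ on words put $\mathbf f(\mathbf y,\sigma)=f(y^\sigma)f(y^{-\sigma})$. Let $d\omega$ denote integration over $\mathbf y$ and averaging over $\sigma$. Thus $\mathbf p\,d\omega$ is a probability measure.

For a bounded measurable $\phi$, let $Z_n[\phi]=\int\phi(y_{1:j+1})k_\alpha(y_{1:n})$. Whenever the integrals are finite,
$$\begin{aligned}2\int\mathbf k_\alpha\,d\omega&=Z_{n+1}Z_{n-1}+Z_n^2,\\ 2\int\phi(y_0^+)\,\sigma_0\sigma_N\,\mathbf k_\alpha\,d\omega&=Z_{n+1}[\phi]Z_{n-1}-Z_n[\phi]Z_n.\end{aligned}\tag{2.2}$$
We will show that the sum over $\sigma$ in the second line nearly cancels.

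The *cut* $i\in\{1,\dots,N\}$ separates the indices $i-1$ and $i$. A set $T$ of $L$ cuts divides $\{0,\dots,N\}$ into $L+1$ *segments*. The *$T$-class* of $\sigma$ consists of the vectors obtained by multiplying $\sigma$ by a constant sign on each segment. We identify it with $\{\pm\}^{L+1}$ by recording the first sign $\tau_a$ of each segment $a=0,\dots,L$.

Call a positive function $F$ on $\{\pm\}^{L+1}$ *$(K,\theta)$-regular* if
$$\left|\log\frac{F(uvw)F(u'vw')}{F(uvw')F(u'vw)}\right|\le K\theta^{|v|}\tag{2.3}$$
for all sign strings with $|u|=|u'|\ge1$, $|w|=|w'|\ge1$ and $|v|\ge0$. Regularity is preserved when $T$ is replaced by a subset. It is also preserved under products and real powers, with the corresponding change of $K$.

**Lemma 2.4.** *For $K>0$ and $\theta\in(0,1)$ there is $\gamma<1$ such that every $(K,\theta)$-regular $F$ with $F(-\tau)=F(\tau)$ satisfies*
$$\Big|\sum_\tau\tau_0\tau_LF(\tau)\Big|\le\gamma^L\sum_\tau F(\tau).$$

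*Proof.* Normalize $F$ to a probability. By (2.3), if two pasts agree in their last $k$ signs, the conditional laws $\pi,\pi'$ of the next sign satisfy $\pi'\ge s_k\pi$, where $s_k=e^{-K\theta^k}$.

Generate two copies, conditioned on $\tau_0=+$ and on $\tau_0=-$, using a counter $k$ that starts at $0$. With probability $s_k$, draw a common next sign from $\pi$ and increase $k$ by one. Otherwise draw from the two residual laws and reset $k$ to $0$. The copies can differ at coordinate $L$ only if a reset occurs there.

The resets form a renewal process with interarrival probabilities
$$f_i=s_0\cdots s_{i-2}(1-s_{i-1})\le K\theta^{i-1},\qquad\sum_i f_i=1-e^{-K/(1-\theta)}<1.$$
Choose $\gamma<1$ with $\sum f_i\gamma^{-i}\le1$. The renewal equation shows by induction that a reset at $L$ has probability at most $\gamma^L$. Since $\tau_0$ is uniform, $|E\tau_0\tau_L|\le\gamma^L$. ∎

### 2.3 Good cuts

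The next proposition is the main step. It finds many cuts at which the likelihood is regular, outside a set whose probability decays at any prescribed exponential rate.

**Proposition 2.5.** *Let $P$ satisfy Condition A or B. There are a probability kernel $\kappa(\mathbf y,d\xi)$ and a function $\hat{\mathbf p}(\mathbf y,\xi,\sigma)\ge0$, even in $\sigma$, with $\int\hat{\mathbf p}\,d\kappa=\mathbf p$ a.e. and with the following property.*

*For every $\epsilon>0$ there are $K$ and $\theta<1$ and, for all large $n$, a measurable set of cuts $T=T(\mathbf y,\xi,\sigma)$ such that, outside a null set:*

*(a) $T$ is constant on the $T$-class of $\sigma$;*

*(b) on that class, either $\hat{\mathbf p}\equiv0$, or both $\hat{\mathbf p}$ and $\mathbf p$ are $(K,\theta)$-regular.*

*Moreover,*
$$\int1\{|T|<3N/4\}\,\hat{\mathbf p}\,d\kappa\,d\omega\le\epsilon^n.\tag{2.4}$$

*Proof under Condition B.* Take $\xi$ trivial and $\hat{\mathbf p}=\mathbf p$. Let $b_i$ be the sum of $b$ over the observations in $y_i^+$ and $y_i^-$, and put
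$$T=\Big\{i:\sum_{l\ge i}\theta^{l-i}b_l\le\Gamma\Big\}.$$
This set does not depend on $\sigma$.

In (2.3), suppose that $w$ begins at the cut $i\in T$. Replacing $u$ by $u'$ changes the conditional log-density of the word selected by $w$ by at most $\sum_{l\ge i}\theta^{|v|+l-i}b_l\le\Gamma\theta^{|v|}$. Hence $\mathbf p$ is $(4\Gamma,\theta)$-regular.

If $|T|<3N/4$, then $\sum b_l\ge(1-\theta)\Gamma N/4$. This has probability at most $K^{2n}e^{-s(1-\theta)\Gamma N/4}$, which gives (2.4) for large $\Gamma$.

*Proof under Condition A.* Decorate a block $y$ of length $t$ with a pair $(X_m,X_t)$ drawn from its conditional law given $Y_{1:t}=y$. Doing this independently for all blocks defines $\kappa$. A decorated block $z$ has a *head* $H(z)=(y_{1:m},X_m)$ and an *end* $e(z)=X_t$. Writing $p(z)$ for $p(y)$, put
$$\hat p(z_0,\dots,z_k)=\prod_{i=0}^kp(z_i)\prod_{i=1}^kr(e(z_{i-1}),H(z_i)).\tag{2.5}$$
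Since $\rho$ is the law of $H_0$, the Markov property shows that (2.5) is the joint density of consecutive decorated blocks in one run of the model. Its integral over the decorations is therefore a.e. the density $p$ of the concatenated word. Set $\hat{\mathbf p}=\hat p(z^\sigma)\hat p(z^{-\sigma})$. Under this density, $z^\sigma$ and $z^{-\sigma}$ are independent runs given $\sigma$.

*Step 1: a first set of cuts.* Write $C\times E=C_R\times E_R$. Let $U(\mathbf y,\xi)$ be the set of cuts $i$ such that $e(z^\pm_{i-1})\in C$ and $H(z_i^\pm)\in E$ for both signs. If $|U|<7N/8$, one of the two runs has $(X_t,H_t)\notin C\times E$ at more than $N/16$ times. By A2, we can fix $R$ so that this has probability at most $\epsilon^n/2$ for large $n$.

Choose $c_1>1$ with $c_1^{-1}\le r\le c_1$ on $C\times E$. On a $U$-class, $\hat{\mathbf p}$ is a constant times a product of factors in $[c_1^{-2},c_1^2]$, each depending on two adjacent signs. So it is either zero or $(8\log c_1,\theta)$-regular for every $\theta$.

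We choose the remaining constants in the following order. Take $\Gamma>0$ such that, for large $n$,
$$2^N5^{N+1}c_1^{2N}2^{n+1}e^{-\Gamma N/16}\le\epsilon^n/2.\tag{2.6}$$
Put $s=8\Gamma+4\log c_1+2$. Take $R'\ge R$ as in Lemma 2.2(ii) for this $s$, and write $C'\times E'=C_{R'}\times E_{R'}$. Choose $c_2>1$ with $c_2^{-1}\le r\le c_2$ on $C'\times E'$.

*Step 2: removing bad intervals.* Fix a set $U$ of $L$ cuts and a $U$-class. Segment $a$ then carries two words $w_a^\pm$. Let $\underline p_a(w_a^\pm)$ be the integral of $\hat p$ over those decorations of this word whose first head lies in $E$ and whose last end lies in $C$. The first requirement is dropped for $a=0$, and the second for $a=L$. These are subprobability densities. For every $\sigma$ in the class,
$$\int\hat{\mathbf p}\,1\{U(\mathbf y,\xi)=U\}\,d\kappa\le c_1^{2L}\,\Pi,\qquad\Pi:=\prod_a\underline p_a(w_a^+)\underline p_a(w_a^-).\tag{2.7}$$

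For an interval $I$ of segments and signs $\tau$ on $I$, put $\underline p(I,\tau)=\prod_{a\in I}\underline p_a(w_a^{\tau_a})$. Let $\overline p(I,\tau)$ be the integral of $\hat p\,e^{sB}$ over the decorations of the concatenated word, where $B$ counts the cuts of $U$ internal to $I$ at which $(e,H)\notin C'\times E'$. If this word has length $t$, Lemma 2.2(ii) gives $\int\overline p(I,\tau)\le2^t$.

Call $I$ *bad* if
$$\overline p(I,\tau)>e^{\Gamma|I|}\underline p(I,\tau)\tag{2.8}$$
for some $\tau$. With $U=U(\mathbf y,\xi)$, let $T$ be the set of cuts of $U$ that are internal to no bad interval. It depends on $\sigma$ only through the $U$-class, so (a) holds.

Suppose that $|U|\ge7N/8$ but $|T|<3N/4$. Then the bad intervals cover more than $N/8$ segments. A finite family of intervals contains a disjoint subfamily covering at least half of its union. Hence there are disjoint bad intervals of total size at least $N/16$.

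Fix such a family, together with signs witnessing (2.8). On the event that these inequalities hold, bound the corresponding factors of $\Pi$ by (2.8). The integral of $\Pi$ over the event is then at most $2^{n+1}e^{-\Gamma N/16}$.

For each $\sigma$ there are at most $2^N$ choices of $U$. There are at most $5^{N+1}$ signed families, because each segment is either unused or starts or continues an interval with one of two signs. Now (2.6), (2.7) and Step 1 give (2.4).

*Step 3: regularity of $\mathbf p$.* By (2.7), outside a null set $\hat{\mathbf p}>0$ implies $\Pi>0$. Assume $\Pi>0$. Then $A(\tau)=p(w_0^{\tau_0}\cdots w_L^{\tau_L})$ is positive for all $\tau$. Since $\mathbf p=A(\tau)A(-\tau)$, it suffices to prove that $A$ is regular on every $T$-class contained in the $U$-class.

For two sign vectors $\tau,\tau'$, write $A(\tau)A(\tau')$ as an integral over two fresh independent sets of decorations. At each cut of $U$, the integrand has a factor $rr'=r(e,H)r(e',H')$. Split it as
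$$rr'=\eta\chi+(rr'-\eta\chi),\qquad\eta=c_2^{-2},\qquad\chi=1\{e,e'\in C'\}\,1\{H,H'\in E'\}.$$
Both terms are nonnegative. When $\chi=1$, the second is at most $(1-\eta^2)rr'$.

Expand the product, and let $\mathcal R\subset U$ be the set of cuts at which the first term is chosen. The integral factorizes at these cuts, so
$$A(\tau)A(\tau')=\sum_{\mathcal R}\eta^{|\mathcal R|}\prod_I\Phi(I).\tag{2.9}$$
Here $I$ runs over the intervals into which $\mathcal R$ divides the segments. The integral $\Phi(I)$ contains the second term at each internal cut of $U$. At each cut bounding $I$, it contains the factor of $\chi$ that belongs to $I$. It is symmetric in the restrictions $\tau_I$ and $\tau'_I$.

Let $\Phi^*(I)$ be the same integral with the full factor $rr'$ at the internal cuts. Let $\Pr$ be the law of $\mathcal R$ obtained by normalizing the terms of (2.9).

If $I$ has $k$ internal cuts, restricting the decorations to $C$ and $E$ gives
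$$\Phi^*(I)\ge c_1^{-2k}\,\underline p(I,\tau)\,\underline p(I,\tau').\tag{2.10}$$
Let $k\ge1$, so that $|I|\le2k$, and suppose that $I$ is not bad. Distinguish whether or not $\chi=1$ at $k/2$ or more internal cuts. This gives
$$\begin{aligned}\Phi(I)&\le(1-\eta^2)^{k/2}\Phi^*(I)+e^{-sk/2}\,\overline p(I,\tau)\,\overline p(I,\tau')\\&\le\big\{(1-\eta^2)^{k/2}+(e^{-s/2+4\Gamma}c_1^2)^k\big\}\Phi^*(I)\le2\theta^k\Phi^*(I),\end{aligned}$$
where $\theta=\max\{(1-\eta^2)^{1/2},e^{-1}\}$. Given that the cuts bounding $I$ lie in $\mathcal R$, the probability that no internal cut does is $\Phi(I)/\Phi^*(I)$. Therefore
$$\Pr(I\text{ is an interval of }\mathcal R)\le2\theta^k.\tag{2.11}$$

Let $J$ be a set of $g$ consecutive cuts of $U$ that contains a cut of $T$. No interval having all these cuts in its interior is bad. Hence
$$\Pr(\mathcal R\cap J=\emptyset)\le\sum_{k\ge g}2(k-g+1)\theta^k=\frac{2\theta^g}{(1-\theta)^2}.\tag{2.12}$$

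We also need a lower bound at a single cut $i\in T$. Suppose that $i$ divides an interval $I$ with $k$ internal cuts into $I'$ and $I''$. Since $I$ is not bad and $\Phi(I)\le\overline p(I,\tau)\overline p(I,\tau')$, (2.10) gives
$$\Phi(I)\le(c_1^2e^{4\Gamma})^k\,\Phi^*(I')\Phi^*(I'').$$
So the probability in (2.11) is also at most $\eta^{-1}(c_1^2e^{4\Gamma})^k\Pr(i\in\mathcal R)$.

Choose $k_1$ with $\sum_{k>k_1}2k\theta^k\le1/2$. Sum over the intervals to which $i$ is internal, using the last bound for $k\le k_1$ and (2.11) for $k>k_1$. We obtain
$$\Pr(i\in\mathcal R)\ge\delta_0:=\tfrac12\big\{1+k_1^2\eta^{-1}(c_1^2e^{4\Gamma})^{k_1}\big\}^{-1}.\tag{2.13}$$

Finally, take $u,u',v,w,w'$ as in (2.3) for a $T$-class. Let $J$ consist of the cuts of $U$ from the left boundary of $v$ to its right boundary, inclusive. Then $|J|\ge|v|+1$ and $J$ meets $T$.

If $\mathcal R$ contains a cut of $J$, its term in (2.9) is the same for the pair $(uvw,u'vw')$ as for the pair $(uvw',u'vw)$. Indeed, nothing changes to the left of that cut, and the two sign vectors are interchanged to its right. Denoting the laws for the two pairs by $\Pr_1$ and $\Pr_2$, we get
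$$\frac{A(uvw)A(u'vw')}{A(uvw')A(u'vw)}=\frac{\Pr_2(\mathcal R\cap J\ne\emptyset)}{\Pr_1(\mathcal R\cap J\ne\emptyset)}.$$
By (2.12), (2.13) and $-\log x\le(1-x)/x$, the logarithm of this ratio is at most $2\delta_0^{-1}(1-\theta)^{-2}\theta^{|v|}$ in absolute value. This proves (b). ∎

## 3. Rényi Divergence

Section 3.1 proves the main theorem, and Section 3.2 treats order one. Section 3.3 weakens the recurrence assumptions when there are finitely many regimes.

### 3.1 Rényi divergence

For a word $u=y_{1:t}$, let $W(u)$ be the pair of conditional laws of $X_t$ and $\tilde X_t$ given $u$. Thus $W(\emptyset)=(\nu,\tilde\nu)$. The twisted operator on pairs of filters is
$$\mathsf P_\alpha\varphi(\mu,\tilde\mu)=\int(\mu M_y1)^\alpha(\tilde\mu\tilde M_y1)^{1-\alpha}\,\varphi\Big(\frac{\mu M_y}{\mu M_y1},\frac{\tilde\mu\tilde M_y}{\tilde\mu\tilde M_y1}\Big)\mathcal L(dy).$$
The integral is over the $y$ for which both denominators are positive and finite. Put
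$$\|\varphi\|_t=\int_{\mathcal Y^t}|\varphi(W(u))|\,k_\alpha(u),$$
so that $\|\mathsf P_\alpha\varphi\|_t\le\|\varphi\|_{t+1}$. A statement about filters holds *a.e.* if, for every $t\ge0$, it holds at $W(u)$ for $k_\alpha$-almost every $u\in\mathcal Y^t$.

**Theorem 3.1.** *Let each of $P$ and $Q$ satisfy Condition A or Condition B. Then $\alpha^*\ge1$, and there are positive real analytic functions $\lambda$ and $c$ on $(0,\alpha^*)$ with the following properties.*

*(i) Each compact subset of $(0,\alpha^*)$ has a complex neighborhood on which, uniformly and for some $\gamma<1$,*
$$Z_n(\alpha)=c(\alpha)\lambda(\alpha)^n\{1+O(\gamma^n)\}.\tag{3.1}$$
*In particular, for $0<\alpha<\alpha^*$ with $\alpha\ne1$,*
$$D_\alpha:=\lim_{n\to\infty}\frac1nD_\alpha^n=\frac{\log\lambda(\alpha)}{\alpha-1}.$$

*(ii) The functions $\lambda(\alpha)^{-n}\mathsf P_\alpha^n1$ converge a.e. to a function $h\ge0$ with $\mathsf P_\alpha h=\lambda(\alpha)h$ a.e. and $h(\nu,\tilde\nu)=c(\alpha)$. This eigenvalue is the largest in the following sense: if $\mathsf P_\alpha\varphi=z\varphi$ a.e., $|\varphi|\le K(1+h)$, and $\varphi$ is not a.e. zero, then $|z|\le\lambda(\alpha)$.*

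*Proof.* *Step 1: crude bounds.* Divide a word of length $n\ge\ell$ into blocks with lengths in $[\ell,2\ell)$.

Under Condition A, (2.5) bounds $p$ below by $K^{-n}$ times a product of block densities $\underline p$, obtained by restricting heads to $E_R$ and ends to $C_R$. These increase to $p$ as $R\to\infty$. Under Condition B, the same bound holds with $\underline p(w)=p(w)\exp\{-\sum_tb(w_t)\}$.

By nonsingularity, we can fix $R$ so that $\int\min(\underline p,\underline q)>0$ for each block length. Hence $Z_n(\alpha)\ge\int\min(p,q)\ge e^{-Kn}$ for $0<\alpha\le1$, and so $\alpha^*\ge1$. Also $Z_n\le1$ for $\alpha\le1$, while $Z_n\ge1$ for $1\le\alpha<\alpha^*$. Together with (1.2), this gives
$$e^{-Kn}\le Z_n(\alpha)\le e^{Kn}\tag{3.2}$$
uniformly on compact subsets of $(0,\alpha^*)$.

*Step 2: the determinant estimate.* We claim that, uniformly for $\alpha$ in a compact subset of $(0,\alpha^*)$ and for $|\phi|\le1$,
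$$|Z_{n+1}[\phi]Z_{n-1}-Z_n[\phi]Z_n|\le K\gamma^nZ_n^2\tag{3.3}$$
for some $\gamma<1$.

Apply Proposition 2.5 to both models, with $\epsilon$ chosen below, to obtain sets $T$ and $\tilde T$. Put
$$G_\alpha=\hat{\mathbf p}\,\hat{\mathbf q}\,\mathbf p^{\alpha-1}\mathbf q^{-\alpha}1\{\mathbf p\mathbf q>0\}.$$
Then $\int G_\alpha\,d\kappa\,d\tilde\kappa=\mathbf k_\alpha$ a.e., so $G_\alpha$ can be used in place of $\mathbf k_\alpha$ in (2.2).

Choose $a>0$ so small that $\alpha'=(\alpha-a)/(1-a)$ and $\alpha''=\alpha/(1-a)$ stay in a compact subset of $(0,\alpha^*)$. We have
$$G_\alpha=G_1^aG_{\alpha'}^{1-a}=G_0^aG_{\alpha''}^{1-a},\qquad\int G_1\,d\tilde\kappa\le\hat{\mathbf p},\qquad\int G_0\,d\kappa\le\hat{\mathbf q}.$$
By Hölder's inequality, (2.4) and (3.2), each of the sets $\{|T|<3N/4\}$ and $\{|\tilde T|<3N/4\}$ has $G_\alpha$-mass at most $\epsilon^{an}e^{2Kn}$. Here $K$ comes from (3.2) and does not depend on $\epsilon$. Fix $\epsilon$ so that this bound is at most $e^{-n}Z_n^2$.

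Let $S=T\cap\tilde T$. By Proposition 2.5(a), both $T$ and $\tilde T$ are constant on the $S$-class of $\sigma$. So for fixed blocks and decorations, these classes partition the sign vectors, and each exceptional set is a union of classes.

On every remaining class, $|S|\ge N/2$. There $G_\alpha$ is either zero, or even and regular with constants uniform in $n$ and $\alpha$. Moreover, $\sigma_0\sigma_N$ equals $\tau_0\tau_{|S|}$ up to a fixed sign. Lemma 2.4 and (2.2) therefore give, for some $\gamma_0<1$,
$$|Z_{n+1}[\phi]Z_{n-1}-Z_n[\phi]Z_n|\le\gamma_0^{N/2}(Z_{n+1}Z_{n-1}+Z_n^2)+4e^{-n}Z_n^2 .$$
The case $\phi=1$ shows that $Z_{n+1}Z_{n-1}\le2Z_n^2$ for large $n$, and (3.3) follows.

*Step 3: real orders.* Let $\varrho_n=Z_n/Z_{n-1}$. By (3.3) with $\phi=1$, we have $\varrho_{n+1}/\varrho_n=1+O(\gamma^n)$. Thus $\varrho_n=\lambda\{1+O(\gamma^n)\}$ for a positive continuous function $\lambda$. Multiplying these ratios gives (3.1) for real $\alpha$, with $c$ positive and continuous.

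*Step 4: complex orders.* Each $Z_n$ is holomorphic on $0<\Re z<\alpha^*$, and $|Z_n(z)|\le Z_n(\Re z)$. Fix $\alpha_0\in(0,\alpha^*)$ and divide $Z_n$ by $\lambda(\alpha_0)^n$, so that $\lambda(\alpha_0)=1$. Take $\gamma$ from Step 3 for a neighborhood of $\alpha_0$, and put $s=\frac1{10}\log(1/\gamma)$. Choose a closed disc about $\alpha_0$ whose real diameter lies in that neighborhood and on which $\lambda(\Re z)\le e^s$.

The function $\Delta_n=Z_{n+1}Z_{n-1}-Z_n^2$ is bounded by $Ke^{2sn}$ on the disc and by $Ke^{2sn}\gamma^n$ on its real diameter. In each half-disc, the harmonic measure of the diameter is at least $1/2$ at points near $\alpha_0$. Since $\log|\Delta_n|$ is subharmonic, on a smaller disc we have
$$|\Delta_n|\le Ke^{2sn}\gamma^{n/2}=Ke^{-3sn}.\tag{3.4}$$

Write $c_0=c(\alpha_0)$. Choose $n_0$ so large that
$$4Kc_0^{-2}\sum_{k\ge n_0}e^{-sk}<e^{-s/2}-e^{-s},$$
and that $|Z_{n_0-1}|>c_0/2$ and $|\varrho_{n_0}|>e^{-s/2}$ at $\alpha_0$. Shrink the disc so that the last two inequalities hold throughout it.

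Suppose that $|\varrho_k|\ge e^{-s}$ on the disc for $n_0\le k\le n$. Then $|Z_k|\ge\frac12c_0e^{-sk}$ for $n_0-1\le k\le n$. By (3.4),
$$|\varrho_{k+1}-\varrho_k|=\frac{|\Delta_k|}{|Z_kZ_{k-1}|}\le4Kc_0^{-2}e^{-sk},\qquad n_0\le k\le n.$$
Hence $|\varrho_{n+1}|\ge e^{-s}$, and the induction continues.

So $\varrho_n$ converges uniformly and geometrically to a zero-free holomorphic extension of $\lambda$. The product $\prod_{k\ge n_0}(\varrho_k/\lambda)$ converges in the same way to a zero-free limit. This proves (i) and the analyticity of $\lambda$ and $c$.

*Step 5: the eigenvalue.* Put $h_n=\lambda^{-n}\mathsf P_\alpha^n1$. Taking the supremum over $\phi$ in (3.3) gives
$$\|Z_{n-1}\mathsf P_\alpha^{n-j}1-Z_n\mathsf P_\alpha^{n-j-1}1\|_{j+1}\le K\gamma^nZ_n^2 .$$
By (3.1) and $\|h_n\|_t=\lambda^{-n}Z_{n+t}$, it follows that $\|h_{n+1}-h_n\|_t$ decays geometrically for $t=j+1$. Since $j\ge\ell$ is arbitrary and $\|\mathsf P_\alpha\varphi\|_t\le\|\varphi\|_{t+1}$, the same holds for every $t\ge0$.

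Thus $h_n$ converges a.e. and in every $\|\cdot\|_t$ to $h=\liminf h_n$. Passing to the limit in $\mathsf P_\alpha h_n=\lambda h_{n+1}$ gives the eigenvalue equation. We also get $\|h\|_t=c\lambda^t$, and in particular $h(\nu,\tilde\nu)=c$.

For $\varphi$ as in (ii), choose $t$ with $\|\varphi\|_t>0$. Then
$$|z|^n\|\varphi\|_t\le\|\varphi\|_{t+n}\le K(Z_{t+n}+c\lambda^{t+n})=O(\lambda^n),$$
so $|z|\le\lambda$. ∎

### 3.2 Kullback–Leibler divergence

A finite rate on both sides of order one requires $\alpha^*>1$. No further assumption is needed.

**Theorem 3.2.** *In Theorem 3.1, suppose that $\alpha^*>1$, and put $D_1=\lambda'(1)$. Then $D_\alpha$ is real analytic on $(0,\alpha^*)$, and there is a real analytic $e_\alpha$ such that*
$$D^n_\alpha=nD_\alpha+e_\alpha+O(\gamma^n)\tag{3.5}$$
*uniformly on each compact subset, order one included. In particular,*
$$\lim_{\alpha\to1}\lim_{n\to\infty}\frac{D^n_\alpha}n=\lim_{n\to\infty}\frac{D_1^n}n=D_1 .$$
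*Under $P$, the variable $n^{-1/2}\{\log(p/q)(Y_{1:n})-nD_1\}$ converges in law to a centered normal distribution with variance $(\log\lambda)''(1)\ge0$.*

*Proof.* Since $\alpha^*>1$, absolute continuity holds for every $n$. Thus $Z_n(1+z)=E_Pe^{z\log(p/q)}$, so $Z_n(1)=1$ and $Z_n'(1)=D^n_1$. By (3.1), $\lambda(1)=c(1)=1$.

On a disc about $1$, the function $\log Z_n-n\log\lambda-\log c$ is holomorphic and $O(\gamma^n)$, and it vanishes at $1$. By the maximum principle, it remains $O(\gamma^n)$ after division by $\alpha-1$. This gives (3.5) with $e_\alpha=(\alpha-1)^{-1}\log c(\alpha)$, extended analytically at $1$.

For the last assertion, put $\alpha=1+it/\sqrt n$ in (3.1) and expand $\log\lambda$ to second order. ∎

### 3.3 Finitely many regimes

Consider now the structure used by Fuh et al. (2021). The regime $S_n$ is a finite irreducible aperiodic chain, $Y_n$ has conditional density $f(\cdot|S_n,Y_{n-1})$, and $X_n=(S_n,Y_n)$. Here no stability of $Q$ is required.

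**Theorem 3.3.** *Let both models have this form, with bounded, continuous and positive conditional densities. Let $V$ have bounded sublevel sets.*

*(i) If $P$ satisfies (2.1) for every $\beta\in(0,1)$, the conclusions of Theorem 3.1 hold. When $\alpha^*>1$, so do those of Theorem 3.2.*

*(ii) If $P$ satisfies (2.1) for one $\beta\in(0,1)$ and $\alpha^*>1$, these conclusions hold on an open interval containing $1$.*

*Proof.* Choose $m$ so that both $m$-step regime matrices are positive. The density of $(Y_{1:m},S_m)$ given $X_0$ is bounded, continuous and positive. So is its $\nu$-average, by dominated convergence. Their ratio $r$ therefore satisfies A1 with $C_R=\{|y_0|\le R\}$ and $E_R=\{\max_{t\le m}|y_t|\le R\}$.

In the proof of Proposition 2.5, the set $U$ now depends only on $\mathbf y$ and is the same for both models. Take $R'=R$. Every decoration satisfies the restrictions at the cuts of $U$, so $\overline p(I,\tau)\le c_1^{|I|}\underline p(I,\tau)$ for every $s$. With $\Gamma=\log c_1$, no interval is bad. Steps 1 and 3 of that proof then give (a) and (b) for both models with $T=\tilde T=U$, without using A2.

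An observation affects at most two cuts. So if $|U|<3N/4$, one of the two samples has more than $N/16$ observations of norm greater than $R$. By Proposition 2.3(i), for a suitable $R$ this event has $\mathbf p$-probability at most $\epsilon^n$ for large $n$. In case (i), $\epsilon>0$ is arbitrary. In case (ii), the bound holds for some $\epsilon<1$ that does not depend on $j$.

In case (i), the proof of Theorem 3.1 applies. Its Step 1 uses only A1, and the single exceptional set in Step 2 is handled with $G_1$.

In case (ii), $|\log Z_n(\alpha)|=|\alpha-1|D^n_\alpha\le K|\alpha-1|n$ near $1$. Since $G_\alpha=(G_1G_{2\alpha-1})^{1/2}$, the exceptional set has $G_\alpha$-mass at most $\epsilon^{n/2}e^{4K|\alpha-1|n}Z_n^2$. This gives (3.3) near $1$, and the remaining steps are unchanged. ∎

## 4. Examples

### 4.1 Markov switching and state space models

*Finite HMMs.* Suppose that the hidden chain is finite, irreducible and aperiodic, and that the emission densities $f_i$ are positive. Proposition 2.3(ii) gives Condition A. Zero transition probabilities are allowed, and no moment condition is needed.

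If all transition probabilities $p_{ii'}$ are positive, the $f_i$ may be arbitrary: take $m=1$, $\rho(dy,i')=f_{i'}(y)\mathcal L(dy)$ and $r=p_{ii'}$. In this case $p(y_{1:n})$ is within a factor $K^n$ of $\prod_t\sum_if_i(y_t)$. For two such models with positive emission densities, it follows that
$$\alpha^*=\sup\Big\{\alpha:\int\Big(\sum_if_i\Big)^\alpha\Big(\sum_i\tilde f_i\Big)^{1-\alpha}d\mathcal L<\infty\Big\}.$$
For scalar normal emissions with largest variances $v$ and $\tilde v$, this equals $v/(v-\tilde v)$ if $v>\tilde v$, and $\infty$ otherwise.

*Switching autoregressions.* Consider the model of Hamilton (1989),
$$Y_n-\mu_{S_n}=\sum_{i=1}^k\psi_i(Y_{n-i}-\mu_{S_{n-i}})+\varepsilon_n .$$
Assume Gaussian noise, a stable autoregressive polynomial, an irreducible aperiodic regime chain, and a fixed or stationary start.

Let $X_n$ consist of the last $k$ observations and the admissible string of the last $k$ regimes. For large $m$, the density $r$ is continuous and positive. Choose a norm in which the companion matrix has norm at most $a<1$, and let $V$ be the exponential of the norm of the vector of centered lags. Then $E(V(X_1)|X_0)\le KV(X_0)^a$. So (2.1) holds for every $\beta$, and Condition A follows.

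For two such models, $\alpha^*>1$. Indeed, $p\le K^n$ and $q\ge K^{-n}\exp(-K\sum y_t^2)$. Also $E_P\exp(s\sum Y_t^2)\le K^n$ for small $s$, because up to bounded coordinate shifts $Y_{1:n}$ is Gaussian with covariance bounded in operator norm. The same argument applies to (1.1) with Gaussian noise.

*Regime switching state space models.* Let $S_n$ have positive transition probabilities, and let
$$\Xi_n=F_{S_n}(\Xi_{n-1})+\varepsilon_n .$$
Assume that each $F_i$ is continuous and that $|\xi|-|F_i(\xi)|\to\infty$ as $|\xi|\to\infty$. Let the noise have a positive continuous density, and let $Ee^{s|\varepsilon_1|}$ and $Ee^{s|\Xi_0|}$ be finite for some $s>0$. The observation $Y_n$ may have any conditional density given $X_n=(S_n,\Xi_n)$.

Take $m=1$ and absorb the emission density into $\rho$. Proposition 2.3(ii), with $V=e^{s|\xi|}$, gives Condition A.

This includes stochastic volatility models $Y_n=e^{\Xi_n/2}\varepsilon'_n$, where $\varepsilon_n'$ is standard normal and $\Xi_n$ follows (1.1) with Gaussian noise. For two of these, with fixed or stationary start, data processing and the preceding example give $\alpha^*>1$.

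### 4.2 Recurrent neural network

Let $X_n=\tanh(A_1X_{n-1}+A_2Y_n+a)$, where $X_0$ is a fixed point of the cube $[-1,1]^k$ and $\|A_1\|_2\le\theta<1$. Given the past, let $Y_n$ be normal with mean $\mu(X_{n-1})$ and variance $v(X_{n-1})$, where $\mu$ and $v>0$ are Lipschitz on the cube.

Two states driven by the same word of length $t$ end within distance $K\theta^t$. Hence Condition B holds with $b(y)=K(1+y^2)$. Theorem 3.1 applies to two such networks, and also to a network paired with a model from Section 4.1.

### 4.3 Geometric ergodicity does not suffice

The following construction is in the spirit of the counterexamples of Shields (1993) and Bryc and Dembo (1996).

**Proposition 4.1.** *There are an i.i.d. model $P$ and a stationary HMM $Q$ with countably many hidden states and the following properties. All transition probabilities of $Q$ are positive, A1 holds, (2.1) holds with $\beta=e^{-1/4}$, and $\alpha^*=\infty$. Nevertheless, $D^n_\alpha/n$ has no limit for any $\alpha\ge1/2$.*

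*Proof.* Let $L_i=2^{4^i}$ for $i\ge1$, and let $w_k\propto e^{-k^2}$ be a law on $\{0,1,\dots\}$. At each step, with probability $\epsilon$, the chain is *reset* to a draw from $w$. Otherwise it moves from $k\ge1$ to $k-1$, while from $0$ it *jumps* to $2L_i$ with probability $e^{-L_i}$ and stays at $0$ with the remaining probability. Choose $0<\epsilon\le1/4$ with $\epsilon\sum_kw_ke^{48k}\le1$.

The function $V(k)=e^{k/4}$ satisfies the drift inequality. So the chain is geometrically ergodic, with a stationary law $\pi$ such that $\pi(V)<\infty$.

Call the states in $\bigcup_i(L_i/2,L_i]$ *quiet*. They emit $N(0,1)$, and all other states emit $N(32,1)$. Let $P$ be i.i.d. $N(0,1)$. Condition A1 holds with $m=1$ and finite sets of hidden states. Convexity of the divergence in its second argument gives $D^n_\alpha\le512\alpha n$, so $\alpha^*=\infty$.

First let $n=L_i/2$. A jump to $2L_i$ at time $1-L_i$, with no reset through time $n$, makes $X_1,\dots,X_n$ all quiet. This has probability
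$$\pi_0e^{-2n}(1-\epsilon)^{3n}\ge\pi_0e^{-3n}.$$
Thus $q\ge\pi_0e^{-3n}p$, and $\liminf D^n_\alpha/n\le3$ at every order.

Now let $n=L_i^2$, and break the path at its resets and jumps. The initial piece has at most $X_0$ quiet times. A piece starting with a reset to $k$ has at most $k$. At most half of a piece starting with a jump is quiet. Hence at least $n/4$ times are not quiet, unless $X_0$ or the sum of the reset values exceeds $n/8$.

By the choice of $\epsilon$, the sum exceeds $n/8$ with probability at most $2^ne^{-6n}\le e^{-5n}$. Considering the last reset or jump at or before time $0$, and using $2L_i\le n/8$ and $L_{i+1}=n^2$, we also have for large $i$
$$Q(X_0>n/8)\le\sum_{k>n/8}kw_k+\sum_{l>i}2L_le^{-L_l}\le e^{-5n}.$$

The event $F=\{\sum_{t\le n}Y_t>4n\}$ therefore satisfies $P(F)\le e^{-8n}$ and $Q(F^c)\le3e^{-5n}$. So
$$Z_n(1/2)\le P(F)^{1/2}+Q(F^c)^{1/2}\le3e^{-5n/2}.$$
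It follows that $\limsup D_\alpha^n/n\ge5$ for all $\alpha\ge1/2$. ∎

## 5. Computational Issues

Fuh et al. (2021) approximate $\lambda(\alpha)$ by a one-step expectation under an invariant measure, without an error bound. Theorem 3.1 gives
$$\frac{Z_{n+1}(\alpha)}{Z_n(\alpha)}=\lambda(\alpha)+O(\gamma^n),\qquad D^{n+1}_\alpha-D^n_\alpha=D_\alpha+O(\gamma^n).$$
Accuracy $\delta$ therefore requires only two integrals over words of length $O(\log(1/\delta))$. By comparison, the bias of $D^n_\alpha/n$ is $e_\alpha/n$, up to an exponentially small term. The constants depend on the models and on $\alpha$, and the proof is not designed to give useful numerical values for them.

## 6. Conclusion

We have shown that, under conditions on each model separately, the Rényi divergence rate between general state space HMMs exists and is analytic at every order below the critical one. It is given by the leading eigenvalue of the twisted filter operator, and the expansion of $D_\alpha^n$ has an exponentially small remainder.

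Our hypotheses replace those of Fuh et al. (2021); we do not claim that theirs imply ours. The single order $\alpha=\alpha^*$ is not treated. Gated networks that contract only on average are also outside our conditions.

## Appendix

Let $\mathcal F_t$ be generated by $X_{0:t}$ and $Y_{1:t}$. If events $A_t\in\mathcal F_{t+m}$ satisfy $P(A_t|\mathcal F_t)\le\eta\le1$, then
$$P\Big(\sum_{t<n}1_{A_t}\ge\delta n\Big)\le2^n\eta^{\delta n/m}.\tag{A.1}$$
Indeed, at least $\delta n/m$ of the events that occur have indices in one residue class modulo $m$. There are at most $2^n$ such index sets, and successive conditioning bounds the probability for each.

*Proof of Lemma 2.2.* (i) The function $\bar r(h)=\int r(x,h)\nu(dx)$ is positive and $\rho$-a.e. finite. Redefine it as $1$ where it is infinite. Replace $\rho$ by $\bar r\rho$, which is the law of $H_0$. Replace $r$ by $r/\bar r$, and $E_R$ by $E_R'=E_R\cap\{|\log\bar r|\le L_R\}$.

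By A1, the original $\rho(E_R)$ is finite whenever $C_R\ne\emptyset$. So we can choose $L_R\uparrow\infty$ such that
$$P(H_0\in E_R\setminus E_R'\mid X_0=x)\le1/R,\qquad x\in C_R.$$
The new data satisfy A1. They satisfy A2 by (A.1), applied to $A_t=\{X_t\in C_R,\ H_t\in E_R\setminus E'_R\}$.

(ii) Choose $\delta$ with $e^{s\delta}=3/2$. By A2, there are $R_0$ and $n_0\ge2$ such that $P(B_n^{R_0}\ge\delta n)\le e^{-sn}$ for $n\ge n_0$. Since $B_n^R$ decreases in $R$, we get $Ee^{sB^R_n}\le(3/2)^n+1\le2^n$ for $R\ge R_0$ and $n\ge n_0$. For each $n<n_0$, dominated convergence gives $Ee^{sB_n^R}\to1$ as $R\to\infty$. ∎

*Proof of Proposition 2.3.* (i) Put $V_1=V+L$ and $g(x)=E(V_1(X_1)|X_0=x)/V_1(x)$. Then $g\le1+K_\beta/L$ everywhere. Once $R$ is large in terms of $L$, we also have $g\le\beta^{1/2}$ on $\{V>R\}$.

The process $V_1(X_n)/\prod_{t<n}g(X_t)$ is a martingale with mean $\nu(V_1)$. By Markov's inequality, the probability in question is at most $\nu(V_1)(1+K_\beta/L)^n\beta^{\delta n/2}$. It remains to take $L$ large.

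(ii) If $\mathcal X$ is finite, take $C_R=\mathcal X$ and $E_R=\{h:\max_x|\log r(x,h)|\le R\}$. Then A1 holds, and (A.1) gives A2.

In the second case, let $C_R=\{x\in\mathcal X:|x|\le R\}$. By Scheffé's lemma, the law of $H_0$ given $X_0=x$ is continuous in $x$ in total variation. These laws are therefore tight for $x\in C_R$. Choose increasing compact sets $E_R$ that exhaust $\mathcal Y^m\times\mathcal X$ and satisfy $P(H_0\notin E_R|X_0=x)\le1/R$ on $C_R$.

Continuity and positivity of $r$ give A1. Part (i), with $\beta$ arbitrarily small, controls the number of times with $X_t\notin C_R$. Inequality (A.1) controls the remaining times counted by $B_n^R$. This gives A2. ∎
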